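# Universality of mean-field equations with radial kernels and the limits of kernel learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the mean-field equation of a first-order particle system with a time-independent radial kernel can imitate any evolution of densities. Every table of positive numbers on a finite space-time mesh is exactly the data of a solution. There is even one smooth kernel, of arbitrarily slow growth, whose solutions are dense among all continuous paths of densities. In one dimension, a path can be approximated in the 2-Wasserstein distance if and only if its mean is constant. The two norms used in kernel learning behave in opposite ways. A bound in the data-weighted $L^2$ norm preserves the equation in the limit, while a bound in the norm of the error functional preserves only the conservation of the mean. On large balls of the latter norm, every estimator has worst-case relative error close to 100%, however fine the mesh.

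## 1 Introduction

We ask how much the mean-field equation

$$
\partial_t u=\nu\Delta u+\nabla\cdot[u(K_\phi*u)],\quad x\in\mathbb R^d,\ t\in[0,T],\qquad K_\phi(x)=\phi(|x|)\frac{x}{|x|}, \tag{1.1}
$$

restricts the density $u$ when the kernel $\phi$ is unknown. The viscosity $\nu>0$, the time $T$ and the dimension $d\ge1$ are fixed. The equation describes many particles under pairwise forces, and $u(t)$ is the law of

$$
dX_t=-K_\phi*u(X_t,t)\,dt+\sqrt{2\nu}\,dB_t . \tag{1.2}
$$

Lang and Lu [9] estimate $\phi$ by least squares from mesh values of $u$. They measure errors in $L^2(\bar\rho_T)$, where $\bar\rho_T$ is the time-averaged law of pairwise distances, and in the norm

$$
\|\phi\|_G^2=\frac1T\int_0^T\!\!\int|K_\phi*u|^2u\,dx\,dt .
$$

They call the latter the RKHS norm, and the squared error in it is their error functional up to a constant. With continuous-time data and a quadrature of order $\alpha$, they obtain the rate $(\Delta x)^{\alpha s/(s+1)}$, provided the hypothesis spaces approximate $\phi$ with order $s$. They assess estimators by the Wasserstein distance between observed and reproduced solutions, and they suggest the error functional as a tool for model selection. Other work treats identifiability [10], stability [4] and statistical rates [6, 12], also for data that come from the model.

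Two improvements look plausible. The force $K_\phi*u$ is as smooth as $u$, so smooth data and a bound on $\|\phi\|_G$ might replace the approximation hypothesis. Also, $\phi$ has one variable and $u$ has $d+1$, so a good fit might be evidence for the model. We show that neither holds.

* Every positive table on a finite mesh is fitted exactly, even with the kernel prescribed on any bounded interval (Theorem 2.3).
* For one fixed kernel, the solutions are dense among all paths of densities (Theorem 2.4).
* For $d=1$, the Wasserstein closure of the solutions consists of all paths with constant mean (Theorem 4.1).
* No estimator converges uniformly on large balls of $\|\cdot\|_G$, and no test of the model has nontrivial power (Theorem 5.1 and Corollary 5.2).
* A bound in $L^p(\bar\rho_T)$ with $p>1$ restores the structure, and $p=1$ does not (Theorem 5.3).

The proofs place a small mass far from the bulk of the density. Parts of this mass move at constant speeds, and through the tail of the kernel each part exerts a travelling-wave force on the bulk. Sums of such waves approximate any time-dependent gradient field. The difficulty is that the small mass must obey the same equation while it feels reactions inversely proportional to its size.

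The closest earlier results use time-dependent controls or static targets. Agrachev and Letrouit [1] steer point clouds by switching between generic measure-dependent vector fields. Geshkovski, Rigollet and Ruiz-Balet [8] interpolate between measures with time-dependent Transformer dynamics. Cohn and Kumar [5] design radial potentials with prescribed ground states. For ODEs with unrestricted fields or potentials, see the exact interpolation theorem of Liu, Lü and Zuazua [11] and the universality theorem of Tao [15]. We know of no earlier approximation of arbitrary evolutions by a time-independent pair kernel.

We borrow three ideas. Control from far away appears in the work of Dipierro, Savin and Valdinoci [7] on linear nonlocal equations, where the exterior data are free. Placing successive constructions further and further out goes back to Birkhoff [3]. Passing from approximate to exact interpolation by a degree argument is standard and is also used in [11].

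Our examples do not contradict [9], which assumes a bounded support and controls the approximation error. They live on the whole space, their kernels have growing range, and their initial densities are small perturbations of that of the target.

Section 2 states the universality theorems and Section 3 gives the construction. Section 4 treats the Wasserstein distance, Section 5 proves the lower bounds, and Section 6 lists open questions. Technical lemmas are in Appendix A.

**Notation.** A kernel is *regular* if $K_\phi\in C_c^\infty$. Then (1.2) is well posed [14]. Unless stated otherwise, a *solution* has a regular kernel and a Schwartz initial density. A prime on a process denotes an independent copy, and $\mathbb E'$ averages over the copy.

| Notation | Description |
|---|---|
| $\mathcal C$ | paths of probability densities, continuous from $[0,T]$ to $L^1$ |
| $\Vert u\Vert_{\mathcal C}$ | $\sup_t\Vert u(t)\Vert_{L^1}$ |
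| $\Vert u\Vert_{(k)}$ | $\Vert u\Vert_{\mathcal C}+\sup_t\Vert u(t)\Vert_{W^{k,\infty}}$ |
| $\Vert b\Vert_u^2$ | $\frac1T\int_0^T\int\lvert b\rvert^2u\,dx\,dt$, so that $\Vert\phi\Vert_G=\Vert K_\phi*u\Vert_u$ |
| $C_b^\infty$ | functions that are bounded together with all their derivatives |

The measure $\bar\rho_T$ and the norm $\|\cdot\|_G$ always refer to the solution that goes with the kernel. Smooth functions of $t\in[0,T]$ are extended to $C_c^\infty(-1,T+1)$ by a fixed continuous linear operator [13].

## 2 Universality of the mean-field equation

### 2.1 Target paths and the main theorem

**Definition 2.1.** A path $u\in\mathcal C$ with $u(0)$ Schwartz is *driven* if

$$
\partial_tu=\nu\Delta u-\nabla\cdot(bu)\quad\text{with }b=\nabla V\in C_b^\infty(\mathbb R^d\times[0,T]).
$$

It is *balanced* if its mean is constant, that is, $\int bu\,dx=0$. A path with $u(0)$ Schwartz is *elementary* if it is smooth and positive, its mean is constant, $\nabla\log u(0)\in C_b^\infty$, and $\partial_tu$ has compact support.

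The drift $b$ is determined by $u$, as one sees by testing the difference of two such equations against the difference of the potentials. Elementary paths are driven, and they are dense in $\mathcal C$ (Lemma A.3).

Fix a regular kernel $\psi$, a radius $r_0>0$, and a positive nondecreasing function $\omega$ that tends to infinity, however slowly. Let $\mathcal K$ be the set of smooth kernels with

$$
\phi=\psi\ \text{ on }[0,r_0],\qquad |\phi-\psi|+|\phi'-\psi'|\le\omega\ \text{ on }[0,\infty).
$$

**Theorem 2.2 (Universality).** Let $u$ be a balanced driven path with drift $b$. There are regular kernels $\phi_n\in\mathcal K$ and corresponding solutions $u_n$ such that

$$
\|u_n-u\|_{(k)}\to0\ \text{ for every }k,\qquad \|K_{\phi_n}*u_n+b\|_{u_n}\to0 . \tag{2.1}
$$

If $u$ is elementary and $\mathcal Z\subset\mathbb R^d\times[0,T]$ is finite, we can also require $u_n=u$ on $\mathcal Z$.

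The proof is in Section 3.

### 2.2 Exact fit of mesh data

**Theorem 2.3 (Every table is fitted).** Let $u\in\mathcal C$ and $\sigma>0$. Let $\mathcal Z\subset\mathbb R^d\times[0,T]$ be finite, and let $y_z>0$ for $z\in\mathcal Z$. There is a solution $\tilde u$, with a regular kernel in $\mathcal K$, such that $\|\tilde u-u\|_{\mathcal C}<\sigma$ and $\tilde u(z)=y_z$ for all $z\in\mathcal Z$.

*Proof.* By Lemma A.3, some elementary path within $\sigma/2$ of $u$ takes these values. Apply Theorem 2.2 to it. ∎

Thus, without further assumptions, noiseless mesh data determine neither the kernel on any bounded interval nor the density at any unobserved point.

### 2.3 Fixing the kernel or the initial density

**Theorem 2.4 (One kernel suffices).** There is $\phi\in\mathcal K$ such that (1.2) has a unique solution for every Schwartz initial density, and the laws of these solutions are dense in $\mathcal C$.

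*Proof.* We may assume $\omega(r)\le\log\log(r+e^e)$. Let $\chi$ be a cutoff equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. For $\phi\in\mathcal K$ and large $R$, put $\phi^R=\chi(\cdot/R)\phi$. The Lipschitz constant of $K_{\phi^R}$ is $L\le C\log\log R$.

Let $X$ and $X^R$ solve (1.2) for $\phi$ and $\phi^R$, with the same noise and initial value. Since $K_\phi$ grows at most linearly, $X$ has bounded fourth moments. Hence $\|K_{\phi-\phi^R}(X_t-X_t')\|_{L^2}\le C/R$. By Gronwall's inequality, both $\sup_t\|X_t-X_t^R\|_{L^2}$ and the $\|\cdot\|_u$ distance between the two drift fields are at most $C(1+L)e^{2LT}/R$. Then (A.1) gives

$$
\|u-u^R\|_{\mathcal C}\le CR^{-1/2}, \tag{2.2}
$$

where $C$ depends on the initial density but not on $\phi\in\mathcal K$. This proves uniqueness. The same estimates apply to $\phi^{R'}$ with $R'\ge2R$ in place of $\phi$. They show that $X^R$ converges, and its limit is a solution.

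Let $(u^n)$ be dense in $\mathcal C$. Put $\psi_0=\psi$, and choose $R_0\ge r_0$ beyond its support. Apply Theorem 2.3 with $(\psi_{n-1},R_{n-1})$ in place of $(\psi,r_0)$. It gives a regular kernel $\psi_n$ and a solution $\tilde u^n$ within $1/n$ of $u^n$. Choose $R_n>R_{n-1}+1$ beyond the support of $\psi_n$, so large that (2.2) is below $1/n$ for the initial density $\tilde u^n(0)$.

The increments $\psi_n-\psi_{n-1}$ live on disjoint intervals. Hence every $\psi_n$, and also $\phi=\lim\psi_n$, belongs to $\mathcal K$. Since $\phi^{R_n}=\psi_n^{R_n}$, the solution for $\phi$ starting from $\tilde u^n(0)$ is within $3/n$ of $u^n$. ∎

The initial density cannot always be kept fixed, because a radial density stays radial. For a generic one it can.

**Corollary 2.5.** There is a dense $G_\delta$ set of probability densities $u_0$ in $L^1$ with the following property. Every path in $\mathcal C$ starting at $u_0$ is a limit of solutions that start exactly at $u_0$ and have regular kernels in $\mathcal K$.

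*Proof.* Let $(u^j)$ be dense in $\mathcal C$. Let $U_{j,n}$ contain $u_0$ if either $\|u_0-u^j(0)\|_{L^1}>1/n$, or some regular kernel in $\mathcal K$ gives a solution from $u_0$ at distance less than $3/n$ from $u^j$. This set is open, because Duhamel's formula shows that solutions depend continuously on $u_0\in L^1$. If $\|u_0-u^j(0)\|_{L^1}\le1/n$, then some path from $u_0$ is within $2/n$ of $u^j$, and Theorem 2.3 approximates that path. Thus $U_{j,n}$ is dense. Take the intersection over $j$ and $n$. ∎

## 3 Construction of the kernel

Fix $\eta\in(0,1)$ and put $m_0=1-\eta$. We build auxiliary systems with a *bulk* process $X\in\mathbb R^d$, whose initial density is $u(0)$ and whose density at later times is denoted by $w$.

We say that such systems *converge* if three conditions hold: the bulk processes converge in $L^2$ uniformly in time, their drift processes converge in $L^2(dt\otimes d\mathbb P)$, and their drift fields are bounded in each $W^{k,\infty}$. By Lemma A.2, the bulk densities then converge in each $\|\cdot\|_{(k)}$.

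### 3.1 Travelling waves

A *wave system* is an equation

$$
dX^*=\big[-m_0K_\psi*w^*(X^*)+b^*(X^*,t)-\mathbb Eb^*(X^*,t)\big]dt+\sqrt{2\nu}\,dB_0, \tag{3.1}
$$

where $b^*$ is a finite sum of waves $eF(e\cdot x-ct)$ with $|e|=1$, $c\in\mathbb R$ and $F\in C_b^\infty$.

**Lemma 3.1.** The diffusion of a balanced driven path is a limit of wave systems.

*Proof.* The field $\tilde b=b+m_0K_\psi*u$ is a gradient $\nabla\tilde V$ in $C_b^\infty$. It satisfies $\int\tilde bu\,dx=0$, since $K_\psi$ is odd. So the diffusion solves (3.1) with $b^*=\tilde b$.

Normalize $\tilde V(0,t)=0$, extend $\tilde V$ in time, and multiply it by a cutoff $\chi(|x|/\ell)$. The resulting gradients are bounded in $C_b^\infty$ uniformly in $\ell\ge1$. Periodize over a box containing the support, and take a partial sum of the Fourier series within $1/\ell$ in $C^\ell$. The gradient of each real Fourier mode is a wave or is zero. These sums of waves are bounded in $C_b^\infty$ and converge pointwise to $\tilde b$. Apply Lemma A.1. ∎

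### 3.2 Satellites that carry the waves

A *ridge system* consists of the bulk and finitely many scalar *satellites* $Y_i$, $i\ge1$. Satellite $i$ has a mass $m_i>0$, a unit direction $e_i$, and a nondegenerate Gaussian initial law. We require $\sum_{i\ge1}m_i<\eta$. The species interact through *links* $f_{ij}:\mathbb R\to\mathbb R$ with

$$
f_{ji}(y)=-f_{ij}(-y),\qquad f_{0j}\in C_b^\infty,\qquad f_{ij}'\in C_b^\infty .
$$

Two satellites are linked only if they have the same direction. A satellite may be linked to itself. The equations are

$$
\begin{aligned}
dX&=\Big[-m_0K_\psi*w(X)+\frac1{m_0}\sum_{j\ge1}e_j\,\mathbb E'f_{0j}(e_j\cdot X-Y_j')\Big]dt+\sqrt{2\nu}\,dB_0,\\
dY_i&=\frac1{m_i}\Big[\mathbb E'f_{i0}(Y_i-e_i\cdot X')+\sum_{j\ge1}\mathbb E'f_{ij}(Y_i-Y_j')\Big]dt+\sqrt{2\nu}\,dB_i .
\end{aligned} \tag{3.2}
$$

Writing $\beta_i$ for the drifts, we define the *cost* $\mathcal A=\sum_{i\ge1}\frac{m_i}T\int_0^T\mathbb E\beta_i^2\,dt$.

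In a *forced* ridge system, the satellites are divided into groups, each with a common direction $e$. For a group $I$, we add $h_i(t)/m_i$ to the drift of $Y_i$ for $i\in I$, and $h_0(t)e/m_0$ to the drift of $X$. The functions $h_i$ are smooth, and $h_0=-\sum_{i\in I}h_i$.

**Lemma 3.2.** Every wave system is a limit of forced ridge systems whose costs tend to zero.

*Proof.* *The links.* For each wave $eF(e\cdot x-ct)$, introduce a group of three satellites labelled $1,2,3$. They have direction $e$, mass $\varepsilon$, and nominal speeds $c_i=c+i-1$. Put

$$
\delta=\varepsilon^{1/4},\qquad\lambda=\varepsilon^{1/3},\qquad\tau(t)=m_0\,\mathbb EF'(e\cdot X_t^*-ct).
$$

Take $f_{01}=m_0F$, $f_{02}=f_{03}=0$, and $f_{ii}(y)=-\delta y$. Different groups are not linked.

The speeds are distinct. We can therefore choose $f_{12},f_{13},f_{23}\in C_b^\infty$, independent of $\varepsilon$ and vanishing at $0$, so that $\sigma_{ij}(t)=f_{ij}'((c_i-c_j)t)$ satisfies

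$$
\sigma_{12}=\sigma_{13}=-\tau/2,\qquad\sigma_{23}=\tau/2\qquad\text{on }[0,T].
$$

Since $\sigma_{ij}=\sigma_{ji}$, this choice cancels the force gradient at each satellite:

$$
\mathbb Ef_{i0}'(c_it-e\cdot X_t^*)+\sum_{j\ne i}\sigma_{ij}(t)=0,\qquad i=1,2,3. \tag{3.3}
$$

*The forces.* Write $Y_i=c_it+\xi_i$, with $\xi_i(0)\sim\mathcal N(0,\nu\varepsilon/\delta)$, and set

$$
G_i(y,t)=\mathbb E'f_{i0}(c_it+y-e\cdot X')+\sum_{j\ne i}\mathbb E'f_{ij}\big((c_i-c_j)t+y-\xi_j'\big).
$$

First solve the system with the feedback forces $h_i=\varepsilon c_i-\mathbb EG_i(\xi_i,t)$. This is a Lipschitz McKean–Vlasov system. By repeated use of Itô's formula, the resulting $h_i$ are smooth in $t$, as is $\tau$. We may thus regard the $h_i$ as prescribed forces.

With these forces, $\mathbb E\xi_i=0$ and

$$
d\xi_i=\varepsilon^{-1}(-\delta\xi_i+\Gamma_i)\,dt+\sqrt{2\nu}\,dB_i,\qquad\Gamma_i=G_i(\xi_i,t)-\mathbb EG_i(\xi_i,t).
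$$

The links among the three satellites cancel in $\sum_i\mathbb EG_i$. Therefore

$$
h_0=-m_0\,\mathbb EF(e\cdot X-Y_1')-\varepsilon(c_1+c_2+c_3).
$$

Comparing with (3.1) and applying Gronwall's inequality, we get

$$
\|X_t-X_t^*\|_{L^2}\le C\Big(\varepsilon+\max_i\sup_{s\le t}\|\xi_i(s)\|_{L^2}\Big), \tag{3.4}
$$

where the maximum is over all satellites. The same bound holds for the difference of the drift processes.

*The satellites stay concentrated.* Let $O_i$ be the stationary Ornstein–Uhlenbeck process with $dO_i=-(\delta/\varepsilon)O_i\,dt+\sqrt{2\nu}\,dB_i$ and $O_i(0)=\xi_i(0)$. Variation of constants gives

$$
|\xi_i(t)-O_i(t)|\le\delta^{-1}\sup_{s\le t}|\Gamma_i(s)|\le C/\delta . \tag{3.5}
$$

In law, $O_i(t)=\varepsilon^{3/8}\tilde O(\varepsilon^{-3/4}t)$ for a fixed stationary process $\tilde O$. Let $E_i=\{\sup_{t\le T}|O_i|\le\lambda/4\}$. A union bound over unit time intervals shows that $\mathbb P(E_i^c)=O(\varepsilon^q)$ for every $q$.

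Let $[0,t^*]\subset[0,T]$ be the maximal interval on which $\max_i\|\xi_i\|_{L^2}\le\lambda$. On it, (3.3) and (3.4) give $|\partial_yG_i(y,t)|\le C(\lambda+|y|)$. Hence

$$
|\Gamma_i|\le C(\lambda^2+\xi_i^2).
$$

On $E_i$, as long as $|\xi_i|\le\lambda/2$, estimate (3.5) yields $|\xi_i|\le\lambda/4+C\lambda^2/\delta$. This is less than $\lambda/2$ for small $\varepsilon$, because $\lambda/\delta\to0$. So $|\xi_i|\le\lambda/2$ on $E_i$ up to time $t^*$. By the last bound in (3.5), the event $E_i^c$ contributes $o(\lambda)$ to the $L^4$ norm. Thus $\|\xi_i\|_{L^4}\le3\lambda/4$ on $[0,t^*]$, which forces $t^*=T$.

Convergence now follows from (3.4). Finally,

$$
\mathcal A\le C\big(\varepsilon+\varepsilon^{-1}(\delta^2\lambda^2+\lambda^4)\big)=O(\varepsilon^{1/6}).\qquad∎
$$

### 3.3 Satellites that keep time

The prescribed forces still depend on time. We generate them with a light, fast satellite whose position serves as a clock.

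**Lemma 3.3.** Every forced ridge system is a limit of unforced ridge systems whose costs exceed its own by an arbitrarily small amount.

*Proof.* Fix $\gamma>0$. For each group $I$, write $Y_0=e\cdot X$ and let $i$ range over $I\cup\{0\}$. The extended forces satisfy $\sum_ih_i=0$ on $\mathbb R$. Put

$$
g(t)=\sum_ih_i'(t)\,\mathbb EY_i(t)-\gamma\quad\text{on }[0,T],
$$

with the expectations taken in the forced system.

Remove the forces. Add a *runner* $Z$ with direction $e$, mass $\gamma\kappa^2$, initial law $\mathcal N(0,1)$, and links

$$
f_{iZ}(y)=h_i(-\kappa y)+\mathbf 1_{\{i=0\}}\,\kappa\,g(-\kappa y). \tag{3.6}
$$

In terms of $\zeta=\kappa Z$, species $i$ receives the force $\mathbb E'h_i(\zeta'-\kappa Y_i)+O(\kappa)$. Because $\sum_ih_i(\zeta)=0$, the equation of the runner is

$$
d\zeta=\frac1\gamma\,\mathbb E'\Big[\sum_iY_i'\int_0^1h_i'(\zeta-s\kappa Y_i')\,ds-g(\zeta-\kappa Y_0')\Big]dt+\kappa\sqrt{2\nu}\,dB . \tag{3.7}
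$$

These coefficients satisfy the hypotheses of Lemma A.1 as $\kappa\to0$. In the limit,

$$
\gamma\dot\zeta=\sum_ih_i'(\zeta)\,\mathbb EY_i-g(\zeta),\qquad\zeta(0)=0,
$$

and species $i$ receives the force $h_i(\zeta)$. The forced system together with $\zeta(t)=t$ solves the limit system, so it is the limit by uniqueness.

The costs of the old satellites converge. The cost of a runner is $\gamma$ times the mean square drift of $\zeta$, and so it tends to $\gamma$. ∎

### 3.4 Embedding in a single radial kernel

For a ridge system, put

$$
\mathcal S=\frac1T\int_0^T\sum_{(i,j)\ne(0,0)}\mathbb E|f_{ij}(Y_i-Y_j')|\,dt,
$$

where $Y_0$ is the coordinate of $X$ in the direction of the other species.

**Proposition 3.4.** Given a ridge system, there are regular kernels $\phi_n\in\mathcal K$ and solutions $u_n$ such that, for every $k$ and every field $b\in C_b^\infty$,

$$
\begin{aligned}
\limsup_n\|u_n-m_0w\|_{(k)}&\le\eta,\\
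\limsup_n\|K_{\phi_n}*u_n+b\|_{u_n}^2&\le\|\beta_0-b\|_w^2+2\mathcal A+2\eta\|b\|_\infty^2 .
\end{aligned}
$$

If $\psi=0$, then also $\limsup_n\|\phi_n\|_{L^1(\bar\rho_T)}\le\mathcal S$.

*Proof.* Add an unlinked satellite to bring the total mass to one. Multiplying the links by $\chi(|y|/\ell)$ keeps them uniformly Lipschitz. By Lemma A.1 and a diagonal argument, we may therefore assume that they have compact support. Regard each satellite as a process in $\mathbb R^d$ by adding transversal Brownian coordinates with Gaussian initial laws.

Split satellite $i$ into $N$ copies of mass $m_i/N$. Assign to each copy a site $P=s_Pe_i$ with $s_P>0$, and to the bulk the site $0$. The squared distances between sites are distinct polynomials in the numbers $s_P$. A generic choice thus makes all these distances distinct and nonzero.

For each pair of sites $P,Q$ on a common ray, with $|P|>|Q|$ and species $i,j$, add to $\psi$ the function

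$$
r\longmapsto-\frac{f_{ij}(r-R|P-Q|)}{m_im_j}. \tag{3.8}
$$

Call the result $\phi$. For large $R$, the added functions have disjoint supports far from the origin. Hence $\phi\in\mathcal K$, and the derivatives of $K_\phi$ have bounds independent of $N$ and $R$.

Start (1.1) from the mixture of the initial laws, each translated by $R$ times its site. The solution is the mixture of the laws of processes $RP+X_P$, where

$$
dX_P=-\sum_Qm_Q\,\mathbb E'K_\phi\big(R(P-Q)+X_P-X_Q'\big)\,dt+\sqrt{2\nu}\,dB_P
$$

and $m_Q$ is the mass at site $Q$. As $R\to\infty$,

$$
K_\phi(R(P-Q)+z)\longrightarrow
\begin{cases}
K_\psi(z),&P=Q,\\
-e\,f_{ij}(e\cdot z)/(m_im_j),&P\ne Q\text{ on the ray with direction }e,\\
0,&\text{otherwise.}
\end{cases}
$$

The middle formula holds for both orders of $P$ and $Q$, by the symmetry of the links.

Lemma A.1 applies. In the limit system, all copies of a satellite have the same law, by symmetry and uniqueness. That system differs from (3.2) in only two ways: the self-links carry a factor $1-1/N$, and each copy has a self-interaction $-(m_i/N)K_\psi$. Letting $N\to\infty$ and applying Lemma A.1 again, we recover (3.2), with convergence of all drift processes. This gives the second estimate. The third follows because the masses of a pair of species cancel the denominator in (3.8).

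By Lemma A.2, the bulk density converges to $w$ in $\|\cdot\|_{(k)}$. The same lemma bounds the contribution of the copy at $P$, with its derivatives up to order $k$, by

$$
CN^{-1}(1+|x-RP|)^{-d-1},
$$

where $C$ is independent of $N$ and $R$. The sum of these contributions has mass $\eta$. Its $W^{k,\infty}$ norm is at most $C/N+o(1)$ as $R\to\infty$. This proves the first estimate. ∎

### 3.5 Proof of Theorem 2.2

For fixed $\eta$, Lemmas 3.1–3.3 give ridge systems for which $\|w-u\|_{(k)}$, $\|\beta_0-b\|_w$ and $\mathcal A$ are arbitrarily small. Apply Proposition 3.4, let $\eta\to0$, and take a diagonal sequence. This proves (2.1).

Now let $u$ be elementary, and take the functions $g_z$ of Lemma A.3(c). For $\theta$ in a small closed ball $D\subset\mathbb R^{\mathcal Z}$ centred at $0$, the paths

$$
u^\theta=u+\sum_z\theta_zg_z
$$

are elementary. By Lemma A.3(a), their drifts depend continuously on $\theta$ in $C_b^\infty$.

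Carry out the construction for all $\theta\in D$ with the same Fourier modes, cutoffs, sites and parameters $\eta,\varepsilon,\gamma,\kappa,N,R$. The wave profiles depend continuously on $\theta$. So do $\tau$, $h_i$ and $g$, with all their derivatives, since Itô's formula expresses these derivatives as expectations. Hence the final kernel is continuous in $\theta$, and by Lemmas A.1 and A.2 so are the values of the final solution $u_n^\theta$.

Each limit in the construction is uniform on $D$. Indeed, the constants in Lemma 3.2 are uniform, and Lemmas A.1 and A.2 apply along every convergent sequence of parameters $\theta$.

Consequently, the maps

$$
\theta\longmapsto\big(u^\theta(z)-u_n^\theta(z)\big)_{z\in\mathcal Z}
$$

are continuous on $D$ and tend to zero uniformly. By Brouwer's theorem they have fixed points $\theta_n\to0$. Since $u^\theta(z)=u(z)+\theta_z$, we get $u_n^{\theta_n}=u$ on $\mathcal Z$, and (2.1) still holds. ∎

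## 4 Approximation in the Wasserstein distance

The preceding construction sends $R$ to infinity last, and so it does not control moments. In one dimension, a stable variant does. Its kernels are not required to lie in $\mathcal K$.

**Theorem 4.1.** Let $d=1$, and let $u\in\mathcal C$ be continuous in the 2-Wasserstein distance $W_2$. There are solutions $u_n$ with

$$
\|u_n-u\|_{\mathcal C}+\sup_tW_2(u_n(t),u(t))\to0
$$

if and only if the mean of $u$ is constant.

*Proof.* Solutions conserve the mean, so the condition is necessary. For the converse, Lemmas A.3 and 3.1 let us assume that $u$ is the law of a wave system $X^*$ with $\psi=0$ and $b^*=\sum_{j=1}^JF_j(x-c_jt)$.

*The kernel.* Fix $\gamma>0$ and $A\ge1+\max_j\|F_j'\|_\infty$. Put $f_j(y)=F_j(y)-Ay$, so that $-2A\le f_j'\le-1$. We use one satellite $Y_j$ for each wave and one runner $Y_{J+1}=Z$, all of mass $\varepsilon$. The bulk $Y_0=X$ has mass $m_0=1-(J+1)\varepsilon$. Set $\kappa=\sqrt{\varepsilon/\gamma}$, $R=(T+1)/\kappa$, and

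$$
h_j(t)=\mathbb Ef_j(X_t^*-c_jt),\qquad h_0=-\sum_{j=1}^Jh_j,\qquad g(t)=h_0'(t)\,\mathbb EX_t^*+\sum_{j=1}^Jh_j'(t)c_jt-\gamma .
$$

The links between different species are $f_{0j}=f_j$, the runner links (3.6), and their reflections. All others vanish.

Place species $i$ at $P_i+Y_i$, with $P_i=10R(2^i-1)$. The differences $P_i-P_j$ for $i\ne j$ are distinct nonzero multiples of $10R$. Hence there is an odd $K\in C_c^\infty(\mathbb R)$ with $|K|\le C\varepsilon^{-2}$ such that, for $|y|\le2R$ and $i\ne j$,

$$
K(y)=-\frac{JA}{m_0^2}\,y,\qquad K(P_i-P_j+y)=-\frac{f_{ij}(y)}{m_im_j}. \tag{4.1}
$$

The first formula compensates for the linear terms in the $f_j$. Indeed, $\sum_j[f_j(x-c_jt)-h_j(t)]+JA(x-\mathbb EX_t^*)$ is exactly the drift of $X^*$.

*A good event.* Let $O_j$ be stationary solutions of $dO_j=-\varepsilon^{-1}O_j\,dt+\sqrt{2\nu}\,dB_j$. Solve the equation with kernel $K$ from $X(0)=X^*(0)$, $Y_j(0)=O_j(0)$ and $Z(0)\sim\mathcal N(0,1)$. Put $\zeta=\kappa Z$ and $M_t=Z(0)+\sqrt{2\nu}\,B_{J+1}(t)$. The event

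$$
E=\Big\{\sup_t(|X_t^*|+|M_t|)\le\varepsilon^{-1/8},\ \ \max_j\sup_t|O_j(t)|\le\varepsilon^{1/3}\Big\}
$$

satisfies $\mathbb P(E^c)=O(\varepsilon^q)$ for every $q$. All moments of the processes are polynomially bounded in $1/\varepsilon$. Thus $E^c$ contributes $O(\varepsilon^q)$ to every expectation below.

Define

$$
D(t)=\operatorname*{ess\,sup}_E\big(|X_t-X_t^*|+|\zeta_t-\kappa M_t-t|\big),\qquad
\Xi(t)=\operatorname*{ess\,sup}_E\max_{1\le j\le J}|Y_j(t)-c_jt-O_j(t)| .
$$

The noises cancel in these differences, so $D$ and $\Xi$ are continuous. Both vanish at $t=0$.

*The estimate.* Suppose that $D,\Xi\le1/2$ up to time $t$. On $E$, we then have $|Y_i|\le R$ for all $i$, so (4.1) applies. Also $\kappa(|X|+|M|+|Y_j|)=O(\varepsilon^{1/3})$ for $1\le j\le J$. Constants may depend on $\gamma$.

Compare the bulk equation with that of $X^*$, and use (3.7) with our choice of $g$. On $E$, we get

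$$
\Big|\frac d{dt}(X-X^*)\Big|+\Big|\frac d{dt}(\zeta-\kappa M-t)\Big|\le C(\varepsilon^{1/3}+D+\Xi). \tag{4.2}
$$

Here the self-interaction of the runner adds only $O(\varepsilon)$ to (3.7).

Put $\xi_j=Y_j-c_jt$. Up to an error $O(\varepsilon^{1/3}+D)$, the force on satellite $j$ is

$$
\mathbb E'\big[f_j(X^{*\prime}-c_jt)-f_j(X^{*\prime}-c_jt-\xi_j)\big]=-a_j\xi_j,\qquad1\le a_j\le2A .
$$

Therefore, on $E$,

$$
\varepsilon\frac d{dt}(\xi_j-O_j)=-a_j(\xi_j-O_j)+O(\varepsilon^{1/3}+D).
$$

It follows that $\Xi(t)\le C(\varepsilon^{1/3}+\sup_{s\le t}D(s))$. Together with (4.2), Gronwall's inequality gives $D+\Xi=O(\varepsilon^{1/3})$. By continuity, this holds on all of $[0,T]$.

*Conclusion.* The bulk and its drift converge in $L^2$ to those of $X^*$. By (A.1), its density also converges in $\mathcal C$. The satellites have total mass $(J+1)\varepsilon$ and total second moment at most

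$$
C_J\,\varepsilon R^2+o(1)=C_J(T+1)^2\gamma+o(1),
$$

where $C_J$ is independent of $\gamma$. Let $\varepsilon\to0$ and then $\gamma\to0$. ∎

## 5 Lower bounds and the choice of norm

We use one example, with $d=1$. Let $p_0(x)=1/(\pi\cosh x)$, and let $q\in C_c^\infty(-1,1)$ be odd and nonzero with $|q'|\le p_0/2$. For a positive multiple $\varpi$ of $2\pi/T$, the path

$$
u(x,t)=p_0(x)+\cos(\varpi t)\,q'(x) \tag{5.1}
$$

is elementary. Its drift is $b=b_++b_-$, where

$$
b_+=\nu\,\partial_x\log u,\qquad b_-=\varpi\sin(\varpi t)\,q/u .
$$

Under $t\mapsto T-t$, the functions $u$ and $b_+$ are even and $b_-$ is odd.

### 5.1 Estimation and testing

**Theorem 5.1 (No convergence on balls of $\|\cdot\|_G$).** Let $d=1$, $\sigma\in(0,1)$ and $k\ge0$. There is $B>1$ with the following property. Take any finite mesh, and any estimator that maps the mesh values to a bounded kernel $\hat\phi$. Then some solution $u$, with kernel $\phi$, satisfies $B^{-1}\le\|\phi\|_G\le B$, $\|u\|_{(k)}\le B$, and

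$$
\|\hat\phi-\phi\|_G\ \ge\ \big\|\mathbf 1_{[-1,1]}\,K_{\hat\phi-\phi}*u\big\|_u\ \ge\ (1-\sigma)\|\phi\|_G .
$$

The estimator $\hat\phi=0$ has relative error $1$, so the bound cannot be improved. The error occurs in a fixed window, not on the distant mass.

*Proof.* In (5.1), $\|b_+\|_u$ is bounded in $\varpi$, while $\|b_-\|_u\to\infty$. Fix $\varpi$ with $\|b_-\|_u>(1-\sigma)\|b\|_u$. Theorem 2.2 gives solutions $u_n$ that have exactly the mesh values of $u$. They satisfy $\|\phi_n\|_G\to\|b\|_u$ and $\|u_n\|_{(k)}\to\|u\|_{(k)}$. These limits do not depend on the mesh, and they determine $B$.

The estimator returns the same $\hat\phi$ for all $n$. By (2.1),

$$
\big\|\mathbf 1_{[-1,1]}K_{\hat\phi-\phi_n}*u_n\big\|_{u_n}\to\big\|\mathbf 1_{[-1,1]}(K_{\hat\phi}*u+b_++b_-)\big\|_u\ge\|b_-\|_u .
$$

The inequality holds because $K_{\hat\phi}*u+b_+$ is even in time, and hence orthogonal to $b_-$. Take $n$ large. ∎

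**Corollary 5.2 (No test of the model).** In any dimension, consider a test based on finitely many independent samples from the densities $u(t_1),\dots,u(t_L)$. If it rejects every solution with probability at most $\alpha$, then it rejects every path in $\mathcal C$ with probability at most $\alpha$. This remains true if the null hypothesis contains only the solutions for the single kernel of Theorem 2.4.

*Proof.* The rejection probability is continuous on $\mathcal C$, and the null hypothesis is dense. This is the classical reasoning of Bahadur and Savage [2]. ∎

### 5.2 Which bounds preserve the equation

**Theorem 5.3.** Let $u_n$ denote solutions with kernels $\phi_n$.

(a) Suppose $u_n\to u$ in $\mathcal C$ and $\|\phi_n\|_{L^p(\bar\rho_T)}\le B$ for some $1<p<\infty$. Then $u$ is a weak solution of (1.1) for a kernel with $\|\phi\|_{L^p(\bar\rho_T)}\le B$.

(b) This fails for $p=1$. The path (5.1) is a limit of solutions with $\|\phi_n\|_{L^1(\bar\rho_T)}$ bounded, but it is not a weak solution for any $\phi\in L^1(\bar\rho_T)$.

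(c) A driven path is a limit in $\mathcal C$ of solutions with $\|\phi_n\|_G$ bounded if and only if it is balanced. In that case, the least possible value of $\liminf\|\phi_n\|_G$ is $\|b\|_u$.

*Proof.* For $\varphi\in C_c^\infty(\mathbb R^d\times(0,T))$, the weak form of (1.1) is

$$
\iint(\partial_t\varphi+\nu\Delta\varphi)\,u=\Lambda(\phi,u):=\iint\nabla\varphi\cdot(K_\phi*u)\,u . \tag{5.2}
$$

The functional $\Lambda(\cdot,u)$ is bounded on $L^1(\bar\rho_T)$, with norm at most $T\|\nabla\varphi\|_\infty$.

(a) Put $\epsilon_n=\|u_n-u\|_{\mathcal C}$, and choose $M_n\to\infty$ with $M_n^p\epsilon_n\to0$. Let $\tilde\phi_n=\phi_n\mathbf 1_{\{|\phi_n|\le M_n\}}$. For the measure $\bar\rho_T$ of $u$, we have $\|\tilde\phi_n\|_{L^p}^p\le B^p+2M_n^p\epsilon_n$. Moreover,

$$
|\Lambda(\phi_n,u_n)-\Lambda(\tilde\phi_n,u)|\le T\|\nabla\varphi\|_\infty\big(B^pM_n^{1-p}+2M_n\epsilon_n\big)\to0 .
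$$

Any weak limit point of $\tilde\phi_n$ in $L^p$ therefore satisfies (5.2).

(b) If $\varphi$ is odd in time, (5.2) for the path (5.1) reduces to $\iint\varphi\,\partial_tu=0$. This cannot hold for all such $\varphi$, since $\partial_tu$ is odd and nonzero.

For the approximation, take $\psi=0$. The function $b+\nu\tanh x$ is smooth, odd in $x$, and compactly supported in $x$. Extend it in time, periodize it with growing period in $x$, and take partial Fourier sums. By oddness, no mode is constant in $x$. Adding the stationary wave $-\nu\tanh x$, we obtain sums of waves as in Lemma 3.1. For these, the sum of $\|F\|_{C^1}$ over all waves stays bounded, since it is controlled by Riemann sums of the weighted Fourier transform of a test function.

Now evaluate $\mathcal S$ for the group of one wave. In the limits of Lemmas 3.2 and 3.3:

* the link to the bulk contributes at most $2\|F\|_\infty$;
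* the links among the three satellites contribute at most $6T\|F'\|_\infty$;
* the self-links contribute nothing;
* the runner contributes at most $2\sum_i\sup_{[0,T]}|h_i|$, which is bounded by a constant times the first two bounds.

Thus $\mathcal S$ is bounded independently of $\eta$, and Proposition 3.4 applies.

(c) Sufficiency and attainment follow from Theorem 2.2. Conversely, put $b_n=-K_{\phi_n}*u_n$. The weak forms give $\iint\nabla\varphi\cdot b_nu_n\to\iint\nabla\varphi\cdot bu$. Since $\int b_nu_n\,dx=0$, every continuous $a:[0,T]\to\mathbb R^d$ satisfies

$$
\frac1T\iint\nabla\varphi\cdot bu\le\|\nabla\varphi-a\|_u\,\liminf_n\|\phi_n\|_G .
$$

By cutting off their potentials, we can approximate both $b$ and $a$ in $\|\cdot\|_u$ by fields $\nabla\varphi$. Taking $a=0$ and $\nabla\varphi\to b$ gives the lower bound. Taking $a=\int bu\,dx$ and $\nabla\varphi\to a$ gives $a=0$. ∎

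## 6 Conclusion and future work

Radial symmetry and time independence of the kernel do not by themselves make (1.1) a restrictive model. In particular, the approximation hypothesis in [9] cannot be replaced by spatial smoothness of the data and a bound in the norm of the error functional. A bound in $L^2(\bar\rho_T)$ does give a closed model class, which supports the use of that norm for regularization.

We leave three questions open.

* Does Theorem 4.1 hold for $d\ge2$? Radial forces exert no net torque, so the distant mass can also rotate.
* Is there weak universality for kernels of a fixed finite range, or on the torus?
* What is the sharp growth of $\|\phi\|_{L^2(\bar\rho_T)}$ needed to approximate a given path to a given accuracy?

## Appendix A: technical lemmas

Let $v,\tilde v$ be the densities of two diffusions with noise $\sqrt{2\nu}\,dB$, the same initial law, and drifts $\beta,\tilde\beta$ of at most linear growth. Girsanov's theorem and Pinsker's inequality give

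$$
\|v-\tilde v\|_{\mathcal C}^2\le\frac T{2\nu}\|\beta-\tilde\beta\|_v^2 . \tag{A.1}
$$

**Lemma A.1 (Stability).** For $n\le\infty$, let

$$
dU^n=H_n(U^n,\operatorname{Law}(U^n),t)\,dt+\Sigma_n\,dB
$$

in a fixed Euclidean space. Assume, uniformly in $n$, that $H_n$ grows at most linearly in the state and in the root second moment of the law. Assume also that it is uniformly Lipschitz in the state and in $W_2$, on sets of laws with bounded second moment. If $H_n\to H_\infty$ pointwise, $\Sigma_n\to\Sigma_\infty$, and $U_0^n\to U_0^\infty$ in $L^2$, then $\sup_t\|U_t^n-U_t^\infty\|_{L^2}\to0$. The drift processes also converge in $L^2(dt\otimes d\mathbb P)$.

*Proof.* Linear growth bounds the second moments uniformly. The difference of the drifts is thus at most

$$
C|U^n-U^\infty|+C\|U^n-U^\infty\|_{L^2}+|(H_n-H_\infty)(U^\infty,\operatorname{Law}(U^\infty),t)| .
$$

The last term tends to zero in $L^2(dt\otimes d\mathbb P)$ by dominated convergence. Apply Gronwall's inequality. ∎

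**Lemma A.2 (Densities).** Let $v$ be the density of a diffusion with drift $\beta$ and noise $\sqrt{2\nu}\,dB$, with $v(0)$ Schwartz. Its spatial derivatives up to order $k$ are bounded by $C(1+|x|)^{-d-1}$. The constant depends only on $k,d,\nu,T$, on $\sup_t\|\beta\|_{W^{k,\infty}}$, and on Schwartz seminorms of $v(0)$. If these bounds are uniform along a sequence for every $k$, then convergence in $W_2$ uniformly in time implies convergence in each $\|\cdot\|_{(k)}$.

*Proof.* With $g_t$ the heat kernel,

$$
v(t)=g_t*v(0)-\int_0^t\nabla g_{t-s}*(\beta v)(s)\,ds .
$$

In the weighted norm of the statement, convolution with $\nabla g_t$ has norm at most $Ct^{-1/2}$. The singular Gronwall inequality gives the bound. Sets bounded in the weighted norm of order $k+1$ are precompact in $L^1\cap W^{k,\infty}$, which gives the last assertion. ∎

**Lemma A.3 (Elementary paths).**

(a) Elementary paths are driven. For a smooth compact family of them that agree outside a fixed ball, the drifts depend continuously on the parameter in $C_b^\infty$.

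(b) They are dense in $\mathcal C$. A $W_2$-continuous path in $\mathcal C$ with constant mean can be approximated by them both in $\mathcal C$ and uniformly in $W_2$.

(c) For finite $\mathcal Z$, there are $g_z\in C_c^\infty(\mathbb R^{d+1})$, with zero mass and first moments at each time, such that $g_z(z')=\mathbf 1_{\{z=z'\}}$ on $\mathcal Z$. Given an elementary $u$ and numbers $y_z>0$, they can be chosen so that $u+\sum_z(y_z-u(z))g_z$ is elementary and arbitrarily close to $u$ in $\mathcal C$.

*Proof.* (a) We take $b=\nu\nabla\log u+\nabla\Theta$, where

$$
-\nabla\cdot(u\nabla\Theta)=\partial_tu .
$$

The right side has zero integral and is supported in a fixed ball $Q$. Consider the Hilbert space of $H^1_{\rm loc}$ functions with $\int_Q\Theta=0$ and $\int u(0)|\nabla\Theta|^2<\infty$. The weights $u(t)$ are comparable to $u(0)$. The Poincaré inequality on $Q$ and the Lax–Milgram theorem give a solution in this space, smooth in $t$ and in the parameter.

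Interior elliptic estimates bound $m=\max_{\bar Q}\Theta$. Testing with $(\Theta-m)_+$ gives $\Theta\le m$ everywhere, and a lower bound follows in the same way. Since $\nabla\log u\in C_b^\infty$, interior Schauder estimates on unit balls bound all spatial derivatives of $\Theta$. Each derivative in $t$ or in the parameter solves an equation of the same form, with a smooth right side supported in $Q$. The same bounds therefore apply to it.

(b) Let $p_1\propto e^{-\sqrt{1+|x|^2}}$. Take a fine smooth partition of unity $(\chi_l)$ in time, with $\chi_l$ supported near $t_l$, and densities $q_l\in C_c^\infty$ close to $u(t_l)$. For approximation in $\mathcal C$, give each $q_l$ mean zero by moving a small mass far away. For approximation in $W_2$, translate so that $u$ has mean zero, and centre each $q_l$ by a small translation. Then

$$
\epsilon p_1+(1-\epsilon)\sum_l\chi_l(t)q_l
$$

is elementary. It is close to $u$ by the convexity of the $L^1$ distance and of $W_2^2$.

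(c) Choose $\varrho_0,\dots,\varrho_d\in C_c^\infty(\mathbb R^d)$ dual to $x_0:=1,x_1,\dots,x_d$ and supported away from the spatial points of $\mathcal Z$. Take bumps $0\le\chi_z\le1$ with small disjoint supports and $\chi_z(z)=1$. Put

$$
g_z=\chi_z-\sum_{l=0}^d\Big(\int x_l\chi_z\,dx\Big)\varrho_l .
$$

As the supports shrink, the correction terms tend to zero uniformly and $\|g_z\|_{\mathcal C}\to0$. Near $z$, the modified path is at least $\min(u(z),y_z)-o(1)$. It is therefore positive. ∎
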